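# Deconvolution with an Unknown Error Distribution based on Right Censored Data with a Known Censoring Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lifetime is right censored by an independent time. The minimum is recorded with an independent additive error, and the censoring indicator is exact. We show that knowledge of the censoring law can replace knowledge of the error law. If the censoring density has locally bounded variation and is positive at the origin, the data identify an arbitrary error law, together with the lifetime law over the range of follow-up.

For estimation, let the censoring density be smooth, satisfy a mild tail condition, and behave like $x^{k-1}$ at the origin, with $k\ge1$. Let the lifetime density have positive Sobolev smoothness $s\ge k-1$, and let the unknown error be ordinary smooth of order $\beta$. On a bounded interval inside the range of follow-up, the minimax integrated squared risk then has exponent $2s/(2\beta+\max(2s+1,2k))$. The known-error rate is attained if $s>k-1/2$ and is unattainable if $s<k-1/2$. If $s>k+1/2$, an undersmoothed kernel estimator that does not use the error law has the same normal limit as its known-error counterpart, and it can be studentized.

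**Keywords** Asymptotic normality · Blind deconvolution · Censored data · Identifiability · Minimax rate

## 1 Introduction

Let a lifetime $Z>0$, a censoring time $C\ge0$ and a real error $E$ be independent, with laws $F$, $G$ and $Q$. We observe $n$ independent copies of

$$W=\min(Z,C)+E,\qquad \delta=I(Z\le C).\tag{1}$$

Comte et al. [4] used model (1) for the length of pregnancy, whose starting date is measured with error. The model also describes a woman who recalls imperfectly when her periods stopped, but knows whether the cause was natural or surgical. Bagai and Prakasa Rao [1] and Chesneau et al. [3] studied it as a competing risks model.

Zhu et al. [20] considered the asymptotic normality of a censoring-weighted version of the estimator of Stefanski and Carroll [14] and Fan [7]. Their theory takes both $Q$ and $G$ as known, and it takes $E$ to be independent of $\delta$. They write the data as $\min(Z+E,C)$ and $I(Z+E\le C)$, but that indicator generally depends on $E$. Model (1) is the version in which the independence holds.

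We ask whether both laws have to be known. Information on $G$ can come from the design of a study or from a register, whereas $Q$ is usually hard to obtain. All our results concern (1). In the other version, with $Z,E,C$ independent, the data depend on $(F,Q)$ only through $F*Q$, so the two cannot be separated.

An unknown error law is usually handled with a sample of pure errors (Neumann [12], Johannes [11]) or with replicates (Delaigle et al. [6]). Without such data, structural assumptions are used. Butucea and Matias [2] know the error up to scale, and Delaigle and Hall [5] require a symmetric error and a sufficiently asymmetric target. Gassiat et al. [9] allow general noise with independent components, but need a multivariate signal with tails lighter than Gaussian, and their rates are logarithmic.

The closest idea is that of Pei and Shen [13]. They use an exact indicator $I(Z<0)$ to identify an error law when signal and error have finite supports, under a rank condition. They eliminate the error by the cross relation of blind channel identification (Xu et al. [19]), which we also use. Our new observation is that, under censoring with known $G$, this relation is a Volterra equation for $F$. No rank condition and no tail condition on $Z$ or $E$ is then needed.

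We have three objectives.

1. **Identification.** Theorem 3.1 identifies an arbitrary $Q$, and $F$ over the range of follow-up, under any one of three conditions on the censoring. The error need not be centred, symmetric or integrable.
2. **Optimal rates.** For smooth censoring densities of order $x^{k-1}$ at zero (Assumption 3.2), Theorem 3.2 bounds the risk of a single estimator for all error laws. Theorem 3.3 finds the minimax exponent for ordinary smooth errors and $s\ge k-1$. The threshold $s=k-1/2$ for reaching the rate of Fan [8] does not depend on the order of the error.
3. **Limiting distribution.** For such censoring, ordinary smooth errors and $s>k+1/2$, Theorem 3.4 and Corollary 3.1 give confidence intervals that do not use $Q$.

The estimators are defined in Sect. 2. The theorems are stated and proved in Sect. 3, and Sect. 4 gives examples.

## 2 Non-parametric Estimator

Put $\bar F=1-F$ and $\bar G(x)=P(C\ge x)$, and write $f,g$ for the densities when they exist. For a measure or function $u$, let $\varphi_u(t)=\int e^{itx}u(dx)$, and put $\varphi_E=\varphi_Q$. The subdistributions of $\min(Z,C)$ on $\{\delta=0\}$ and $\{\delta=1\}$ are

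$$\mu_0=\bar F\,dG,\qquad \mu_1=\bar G\,dF,$$

with densities $p_0=g\bar F$ and $p_1=\bar Gf$. By independence,

$$\psi_j(t):=\mathbb E\big[e^{itW}I(\delta=j)\big]=\varphi_{\mu_j}(t)\varphi_E(t),\qquad j=0,1.\tag{2}$$

Let $\hat\psi_j$ be the empirical version of $\psi_j$, and put $\varepsilon_j=\hat\psi_j-\psi_j$.

Exponential censoring shows why $Q$ can be recovered. If $C$ has rate $\lambda$, then $\min(Z,C)$ has survival function $p_0/\lambda$ on $(0,\infty)$. Integration by parts gives $\varphi_{\mu_0}+\varphi_{\mu_1}=1+it\varphi_{\mu_0}/\lambda$. Hence, for every $F$,

$$\varphi_E(t)=\psi_1(t)+(1-it/\lambda)\psi_0(t).\tag{3}$$

For general $G$ we use the relation $\psi_0\varphi_{\mu_1}-\psi_1\varphi_{\mu_0}=0$. Write $\langle t\rangle=(1+t^2)^{1/2}$ and $\|u\|_{H^a}^2=(2\pi)^{-1}\int\langle t\rangle^{2a}|\varphi_u|^2$. Let $H^a_+$ consist of the functions in $H^a(\mathbb R)$ that vanish on $(-\infty,0)$. For $s,L>0$, define

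$$\mathcal F=\{f\in H^s_+:\ f\text{ is a probability density},\ \|f\|_{H^s}\le L\}.$$

Suppose that $g(x)$ is of order $x^{k-1}$ at zero. Fix $\alpha\ge1$ with $\alpha>2(k-s)$. Thus $\alpha=1$ is allowed exactly when $s>k-1/2$. With $T_n=n^{1/(2k)}$, put

$$\|\xi\|_*^2=\sup_{1\le T\le T_n}T^{-\alpha}\int_{-T}^T|\xi(t)|^2dt.$$

For a candidate $f^*\in\mathcal F$ with subdensities $p_0^*,p_1^*$, define the convex contrast

$$M_n(f^*)=\big\|(1-it)^k\big(\hat\psi_0\varphi_{p_1^*}-\hat\psi_1\varphi_{p_0^*}\big)\big\|_*.\tag{4}$$

Our first estimator is any measurable $\tilde f\in\mathcal F$ with $M_n(\tilde f)\le\inf_{\mathcal F}M_n+n^{-1/2}$. Since $M_n$ is continuous in $L^1$, one may take the first such element of a countable dense subset of $\mathcal F$. There is no bandwidth to choose.

Our second estimator is of kernel type. Let $\tilde p_0,\tilde p_1$ correspond to $\tilde f$. Let $\varphi_K$ be smooth, real, even, supported in $[-1,1]$ and equal to one near zero. For a bandwidth $h$, estimate $1/\varphi_E$ on $I_n=\{\log n\le|t|\le1/h\}$ by

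$$\Psi_n(t)=\frac{\varphi_{\tilde p_0}(t)}{\hat\psi_0(t)}\,I\big(|\hat\psi_0(t)|\ge n^{-1/2}\big).$$

The truncation is due to Neumann [12]. Put

$$U_l=\frac{\delta_l}{2\pi\bar G(z)}\int_{I_n}e^{it(W_l-z)}\varphi_K(ht)\Psi_n(t)\,dt,$$

$$\hat f(z)=\frac1n\sum_{l=1}^nU_l+\frac1{2\pi\bar G(z)}\int_{|t|<\log n}e^{-itz}\varphi_K(ht)\varphi_{\tilde p_1}(t)\,dt.\tag{5}$$

We compare it with the deconvolution estimator that knows $Q$:

$$\hat f^\circ(z)=\frac1n\sum_{l=1}^nU_l^\circ,\qquad U_l^\circ=\frac{\delta_l}{h\bar G(z)}K^E\Big(\frac{z-W_l}h\Big),\qquad K^E(x)=\frac1{2\pi}\int e^{-itx}\frac{\varphi_K(t)}{\varphi_E(t/h)}dt.\tag{6}$$

## 3 Main Theorems

The following conditions are used only where they are stated. The first is the classification of Fan [7].

**Assumption 3.1** The function $\varphi_E$ has no real zero, and one of the following holds for some $\beta>0$.

(i) Ordinary smooth case: $t^\beta\varphi_E(t)\to c\ne0$ as $t\to+\infty$.

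(ii) Supersmooth case: $|\varphi_E(t)|\asymp|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$ as $t\to\infty$, with $\gamma>0$ and $\beta_0\in\mathbb R$.

**Assumption 3.2** $G$ has a density $g\in C^\infty(0,\infty)$. There are $k\ge1$ and $c_0>0$ such that, for every $j\ge0$,

$$\frac{d^j}{dx^j}\Big\{g(x)-\frac{c_0x^{k-1}}{\Gamma(k)}\Big\}=O(x^{k-j})\quad(x\downarrow0),\qquad g^{(j)}(x)=O(x^{-2})\quad(x\to\infty).$$

This covers the exponential and Gompertz laws, with $k=1$, and the Weibull, gamma and log-logistic laws with shape $k\ge1$.

Throughout, $b>0$ satisfies $\bar G(b)>0$. Constants implied by $\lesssim$ do not depend on $n$ or on the densities in $\mathcal F$.

### 3.1 Case I: Arbitrary Error Distribution

**Theorem 3.1** *Assume one of the following.*

*(a) $G$ has a density of locally bounded variation on $[0,\infty)$, and $g(0+)>0$.*

*(b) $\inf\operatorname{supp}G<\inf\operatorname{supp}F$.*

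*(c) $G$ is concentrated on $[0,\tau]$, has an atom at $\tau$ and no other atom, and $F(\tau)<1$.*

*Let $F^*$ be any law on $(0,\infty)$, and let $Q,Q^*$ be any laws on $\mathbb R$. If $(F,G,Q)$ and $(F^*,G,Q^*)$ give the same law of $(W,\delta)$, then $Q^*=Q$, and $F^*(x)=F(x)$ whenever $\bar G(x)>0$.*

**Proof of Theorem 3.1** The Fourier transform of a finite signed measure on $[0,\infty)$ is analytic in the upper half-plane and continuous up to the real line. It therefore vanishes on no real interval unless the measure is zero.

Both $\varphi_Q$ and $\varphi_{Q^*}$ are nonzero near the origin. By (2), the transform of $\mu_0*\mu_1^*-\mu_1*\mu_0^*$ vanishes there, so this measure is zero. For any constant $\kappa$, the function $D=\kappa\bar F-\bar F^*$ consequently satisfies

$$\mu_0*(\bar G\,dD)+\mu_1*(D\,dG)=0.\tag{7}$$

(a) Take $\kappa=1$ and choose $g$ right-continuous. The derivative of $p_0$ is the sum of an atom $g(0)$ at zero and a measure $\nu$ on $(0,\infty)$ that is finite on bounded sets. Differentiating (7) gives

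$$g(0)\bar G\,dD=-\nu*(\bar G\,dD)-\mu_1*d(gD).$$

For $\theta>0$, the seminorm $\|\mu\|_\theta=\int_{[0,b]}e^{-\theta x}|\mu|(dx)$ is submultiplicative on measures on $[0,\infty)$. We have $d(gD)=g\,dD+D(\cdot-)\,dg$, and $e^{-\theta x}|D(x-)|\le\|dD\|_\theta$ on $[0,b]$. Hence $\|d(gD)\|_\theta\le c'\|dD\|_\theta$, with $c'$ independent of $\theta$. It follows that

$$g(0)\bar G(b)\|dD\|_\theta\le\big(\|\nu\|_\theta+c'\|\mu_1\|_\theta\big)\|dD\|_\theta.$$

Neither $\nu$ nor $\mu_1$ has an atom at zero, so the bracket tends to zero as $\theta\to\infty$. Thus $D=0$ on $[0,b]$, for every $b$ with $\bar G(b)>0$.

(b) Take $\kappa=1$. Titchmarsh's theorem says that the left endpoints of supports add under convolution of nonzero measures on a half-line ([10, Theorem 4.3.3], after truncation). Suppose that $\bar G\,dD\ne0$, and let its support begin at $x_0$. To the left of $x_0$ we have $\bar G>0$, and hence $D=0$. The support of the first term in (7) begins at $x_0+\inf\operatorname{supp}G$. The second term vanishes to the left of $x_0+\inf\operatorname{supp}F$. This is a contradiction.

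(c) Take $\kappa=\bar F^*(\tau)/\bar F(\tau)$, so that $D(\tau)=0$. Let $\sigma$ be the restriction of $dD$ to $[0,\tau]$, and now put $\|\mu\|_\theta=\int e^{\theta x}|\mu|(dx)$. The measure $\mu_0$ is the sum of an atom $\pi_0>0$ at $\tau$ and a measure $\nu$ on $[0,\tau)$. Since $|D(x)|\le|\sigma|((x,\tau])$ for $x\le\tau$, (7) and Fubini's theorem give

$$\pi_0\bar G(\tau)\|\sigma\|_\theta\le\Big(e^{-\theta\tau}\|\nu\|_\theta+\sup_{y\le\tau}\int_{[0,y)}e^{-\theta(y-x)}G(dx)\Big)\|\sigma\|_\theta.$$

The bracket tends to zero as $\theta\to\infty$, because $G$ is uniformly continuous on $[0,\tau)$. Hence $D=0$ on $[0,\tau]$, and evaluation at zero gives $\kappa=1$.

In each case $F^*=F$ on $\{\bar G>0\}$, so $\mu_j^*=\mu_j$. By (2), $\varphi_{\mu_0+\mu_1}(\varphi_Q-\varphi_{Q^*})=0$. The first factor is nonzero on a dense set, so $Q=Q^*$. $\square$

The next theorem bounds the risk of $\tilde f$.

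**Theorem 3.2** *Let Assumption 3.2 hold, with $s>0$ and $s\ge k-1$. For every $n$ and every error law,*

$$\sup_{f\in\mathcal F}\mathbb E\int_0^b(\tilde f-f)^2\lesssim\inf_{T\ge1}\Big\{T^{-2s}+\frac{T^\alpha}{n\min_{|t|\le T}|\varphi_E(t)|^2}\Big\},\tag{8}$$

*with a constant depending only on $G,s,L,\alpha,b$. The left side tends to zero for every fixed error law, even if $\varphi_E$ has zeros.*

*Both statements remain true if $k$ is known and $G$ is replaced in (4) by the empirical law of an independent sample of at least $n$ exact censoring times.*

The proof uses three lemmas. The first two are under the assumptions of the theorem. Let $J^a$ be the Fourier multiplier $(1-it)^a$. Then $J=1+d/dx$, and $J^{-a}$ is convolution with a gamma density for $a>0$. So all powers of $J$ preserve support in $[0,\infty)$. Put

$$A_f(t)=(1-it)^k\varphi_{p_0}(t),\qquad B_f(t)=(1-it)^k\varphi_{p_1}(t).$$

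**Lemma 3.1** *For $f\in\mathcal F$ we have $\|p_1\|_{H^s}\lesssim1$ and $A_f=c_0+\varphi_\rho$, where $\rho\in H^0_+$ satisfies*

$$\|\rho\|_2\lesssim1,\qquad|\varphi_\rho(t)|\lesssim\langle t\rangle^{-\min(1,\,s+1-k)}.$$

**Proof of Lemma 3.1** We use two standard facts.

(F1) Let $v\in C^\infty(0,\infty)$ and $a>0$. Suppose that each $v^{(j)}$, $j\ge0$, is integrable on $[1,\infty)$ and is $O(x^{a-1-j})$ at zero. Then $|\varphi_v(t)|\lesssim\langle t\rangle^{-a}$.

To see this, split $v$ by a smooth cutoff at scale $1/|t|$. The part near zero has $L^1$ norm $O(|t|^{-a})$. For the other part, integrate by parts more than $a$ times.

(F2) Let $a\ge0$. Multiplication by $m\in C^\infty(0,\infty)$ is bounded on $H^a_+$ if $|m^{(j)}(x)|\lesssim1+x^{-j}$ for each $j\ge0$. Also, $u\mapsto(1+x)^{-1}\int_0^xu$ is bounded from $H^a_+$ to $H^{a+1}_+$.

For integer $a$, both claims follow on the dense subspace $C_c^\infty(0,\infty)$ from Leibniz's rule and Hardy's inequality $\|x^{-j}v\|_2\lesssim\|v^{(j)}\|_2$, valid for $v$ vanishing near zero. They extend to real $a$ because the spaces $H^a_+$ form a complex interpolation scale [15, Sect. 2.10].

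Applying (F2) with $m=\bar G$ gives the bound on $p_1$. Next write

$$p_0=c_0x^{k-1}e^{-x}/\Gamma(k)+g_1-gF.$$

The first term has transform $c_0(1-it)^{-k}$, and (F1) gives $|\varphi_{g_1}|\lesssim\langle t\rangle^{-k-1}$. The function $F/(1+x)$ is bounded in $H^{s+1}_+$, and both $(1+x)g$ and $x(1+x)g$ are multipliers as in (F2). So $gF$ and $xgF$ are bounded in $H^{s+1}_+$. Therefore $\langle t\rangle^{s+1}\varphi_{gF}$ and its derivative are bounded in $L^2$, which gives $|\varphi_{gF}|\lesssim\langle t\rangle^{-s-1}$. Since $k\le s+1$, the function $\rho=J^k(g_1-gF)$ has the stated properties. $\square$

The next lemma is the key step. It bounds the error in $f$ by the residual of the cross relation, without dividing by $\varphi_{p_0}$, which may vanish.

**Lemma 3.2** *For $f,f^*\in\mathcal F$, put $u=f^*-f$ and define $w$ by*

$$\varphi_w=A_f\varphi_{p_1^*}-A_{f^*}\varphi_{p_1}.\tag{9}$$

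*Then $w\in H^s_+$, $\|w\|_{H^s}\lesssim1$, and*

$$\|u\|_{L^2(0,b)}+\|w-c_0\bar Gu\|_{L^\infty(0,b)}\lesssim\|w\|_{L^2(0,b)}.\tag{10}$$

**Proof of Lemma 3.2** The bound on $\|w\|_{H^s}$ follows from Lemma 3.1. Put $D=F^*-F$. Since $p_1^*-p_1=\bar Gu$ and $p_0^*-p_0=-gD$,

$$w=c_0\bar Gu+\rho*(\bar Gu)+(J^{k-1}p_1)*J(gD).$$

All four convolution factors belong to $H^0_+$, so $w$ vanishes on $(-\infty,0)$. Both $\|\rho\|_2$ and $\|J^{k-1}p_1\|_2$ are bounded, the latter because $k-1\le s$.

We have $J(gD)=(g+g')D+gu$, and $|g(y)+g'(y)|\lesssim1/y$ on $(0,b]$. Hardy's inequality gives $\|J(gD)\|_{L^2(0,x)}\lesssim\|u\|_{L^2(0,x)}$ for $x\le b$. By the Cauchy–Schwarz inequality,

$$|w(x)-c_0\bar G(x)u(x)|\lesssim\|u\|_{L^2(0,x)}\quad\text{for almost every }x\in(0,b).\tag{11}$$

Thus $N(x)=\int_0^xu^2$ satisfies $N'\lesssim w^2+N$ and $N(0)=0$. Gronwall's inequality gives $N(b)\lesssim\int_0^bw^2$. Together with (11), this proves (10). $\square$

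For $r\ge2$, write $[\xi]_r=\sup_{T>0}\big((2T)^{-1}\int_{-T}^T|\xi|^r\big)^{1/r}$. The last lemma controls all frequency ranges at once, with no logarithmic loss and no moment condition.

**Lemma 3.3** *Let $(V_l,Y_l)$ be independent and identically distributed real pairs, and put*

$$\zeta(t)=\sup_y\Big|\frac1n\sum_{l=1}^ne^{itV_l}I(Y_l<y)-\mathbb E\,e^{itV_1}I(Y_1<y)\Big|.$$

*Then $\mathbb E[\zeta]_r^{2r}\lesssim n^{-r}$, with a constant depending only on $r$.*

**Proof of Lemma 3.3** Let $\omega_l$ be independent and uniform on the unit circle, independently of the data. The variables $e_l=\operatorname{sign}\operatorname{Re}\omega_l$ are Rademacher variables, and $\mathbb E(\omega_l\mid e_l)=2e_l/\pi$. Symmetrization followed by Jensen's inequality gives $\mathbb E[\zeta]_r^{2r}\le\pi^{2r}\mathbb E[\xi]_r^{2r}$, where

$$\xi(t)=\sup_y\Big|\frac1n\sum_l\omega_le^{itV_l}I(Y_l<y)\Big|.$$

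Given the data, $\xi$ is strictly stationary, because rotations preserve the law of $(\omega_l)$. Wiener's dominated ergodic theorem [18] states that a nonnegative measurable stationary process $X$ satisfies

$$\mathbb E\sup_{T>0}\Big(\frac1{2T}\int_{-T}^TX(t)\,dt\Big)^2\lesssim\mathbb EX(0)^2.$$

Taking $X=\xi^r$ gives $\mathbb E[\xi]_r^{2r}\lesssim\mathbb E\xi(0)^{2r}$. After ordering the $Y_l$, we see that $n\xi(0)$ is at most the largest modulus of a partial sum of the $\omega_l$. The inequalities of Doob and Khinchine complete the proof. $\square$

**Proof of Theorem 3.2** For $f^*\in\mathcal F$, the function inside the norm in (4) equals

$$\varphi_E\varphi_w+\varepsilon_0B_{f^*}-\varepsilon_1A_{f^*}.$$

Let $\Delta_n=\sup_{f^*\in\mathcal F}\|\varepsilon_0B_{f^*}-\varepsilon_1A_{f^*}\|_*$. Take $q>2$ and define $r$ by $1/q+1/r=1/2$. Since $|\varphi_{p_1^*}|\le1$, for $T\ge1$ we have

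$$\int_{-T}^T|B_{f^*}|^q\le\int_{-T}^T\langle t\rangle^{kq}|\varphi_{p_1^*}|^2\lesssim T^{(kq-2s)_+}.$$

Hölder's inequality now gives, for any $\xi$,

$$\int_{-T}^T|\xi B_{f^*}|^2\lesssim[\xi]_r^2\,T^{1-2/q+(2k-4s/q)_+}.$$

As $q\downarrow2$ the exponent tends to $2(k-s)_+<\alpha$. Fix $q$ so that the exponent is at most $\alpha$. Since $A_{f^*}$ is bounded,

$$\|\xi A_{f^*}\|_*+\|\xi B_{f^*}\|_*\lesssim[\xi]_r.\tag{12}$$

Lemma 3.3, with $V=W$ and $Y=\delta$ or $1-\delta$, yields $\mathbb E\Delta_n^2\lesssim1/n$.

From now on let $w$ correspond to $f^*=\tilde f$. Since $M_n(f)\le\Delta_n$,

$$\|\varphi_E\varphi_w\|_*\le M_n(\tilde f)+\Delta_n\le2\Delta_n+n^{-1/2}.\tag{13}$$

For $1\le T\le T_n$, use (13) on $[-T,T]$ and the bound $\|w\|_{H^s}\lesssim1$ outside it. This gives

$$\mathbb E\|w\|_2^2\lesssim T^{-2s}+\frac{T^\alpha}{n\min_{|t|\le T}|\varphi_E(t)|^2}.\tag{14}$$

The second term increases with $T$. It dominates the first at $T=T_n$, because $\alpha-2k>-2s$. So (14) holds for all $T\ge1$, and (10) gives (8).

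For consistency, fix $Q$. Consider any bounded sequence $w_m\in H^s_+$ with $\int_{-1}^1|\varphi_E\varphi_{w_m}|^2\to0$. Each weak limit point is supported in $[0,\infty)$, and its transform vanishes near zero. A nonzero function in the Hardy space cannot have this property, so every weak limit point is zero. The restriction map $H^s\to L^2(0,b)$ is compact, and hence $\|w_m\|_{L^2(0,b)}\to0$. By (13) and (10), the loss therefore tends to zero in probability, uniformly over $\mathcal F$. It is bounded by $4L^2$, so its expectation also tends to zero uniformly.

Finally, let $\hat G$ be the auxiliary empirical law, and put $\zeta(t)=\sup_y|\int_{[0,y)}e^{itx}d(\hat G-G)|$. Replacing $G$ by $\hat G$ changes $\varphi_{p_1^*}(t)$ by at most $\zeta(0)$. Since $\bar F^*(x)=\int I(x<y)f^*(y)dy$, it changes $\varphi_{p_0^*}(t)$ by at most $\zeta(t)$. On $[-T_n,T_n]$ we have $\langle t\rangle^k\lesssim\sqrt n$, so the function in (4) changes by at most a constant times

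$$\big\{|A_f|+|B_f|+\sqrt n\,(|\varepsilon_0|+|\varepsilon_1|)\big\}\{\zeta(0)+\zeta(t)\}.$$

By continuity $\zeta(0)\le[\zeta]_2$. By (12) and the Cauchy–Schwarz inequality, the $\|\cdot\|_*$ norm of the last display is

$$\lesssim[\zeta]_r+\sqrt n\,([\varepsilon_0]_4+[\varepsilon_1]_4)[\zeta]_4.$$

Its second moment is $O(1/n)$ by Lemma 3.3. Adding this quantity to $\Delta_n$ leaves the argument unchanged. $\square$

### 3.2 Case II: Ordinary Smooth Distribution

Fix $\beta>0$ and $0<c_1<1\le c_2$. Let $\mathcal Q_\beta$ be the class of error laws with $c_1\le\langle t\rangle^\beta|\varphi_E(t)|\le c_2$ for all $t$. Define

$$\mathcal R_n=\inf_{f_n}\ \sup_{f\in\mathcal F,\ Q\in\mathcal Q_\beta}\mathbb E\int_0^b(f_n-f)^2,$$

where the estimators $f_n$ may use $G$ and the two classes.

**Theorem 3.3** *Let Assumption 3.2 hold and let $s>0$.*

*(i) If $s>k-1/2$, then $\mathcal R_n\asymp n^{-2s/(2s+2\beta+1)}$. The estimator $\tilde f$ with $\alpha=1$ attains this rate for every $\beta$. The lower bound already holds for one fixed, known error law in $\mathcal Q_\beta$.*

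*(ii) If $k-1\le s\le k-1/2$, then $\mathcal R_n=n^{-s/(\beta+k)+o(1)}$.*

*(iii) For every $s>0$, $\mathcal R_n\ge n^{-s/(\beta+k)-o(1)}$. In place of Assumption 3.2, this part only needs $g\in C^\infty(0,\infty)$ to be positive near zero, with $g^{(j)}(x)=O(x^{k-1-j})$ there for all $j\ge0$.*

**Proof of Theorem 3.3** Taking $T=n^{1/(2s+2\beta+\alpha)}$ in (8) gives the upper bound $n^{-2s/(2s+2\beta+\alpha)}$. Take $\alpha=1$ for (i), and let $\alpha\downarrow2(k-s)$ for (ii). It remains to prove the lower bounds in (i) and (iii).

*Preparation.* Choose a density $f_0\in C_c^\infty(0,\infty)$ that is positive on $I=[b/3,2b/3]$ and has $\|f_0\|_{H^s}<L$. A mixture of a small bump and a widely spread density will do. Let $Q_0$ have characteristic function

$$\varphi_0(t)=(1-it)^{-\beta}\{c_1+(1-c_1)e^{-|t|}\}.$$

Then $Q_0\in\mathcal Q_\beta$, and $|\varphi_0'|\lesssim\langle t\rangle^{-\beta}$ almost everywhere. Because of its Cauchy component, $Q_0$ has a density $\gtrsim\langle x\rangle^{-2}$.

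Every lifetime density used below equals $f_0$ outside $I$ and is at least $f_0/2$. For these densities $\int_0^bp_j\gtrsim1$, so $p_j*Q_0\gtrsim\langle x\rangle^{-2}$ for $j=0,1$. Let $P$ be the resulting law of $(W,\delta)$, and let $P^*$ be another law, with transforms $\psi_j^*$. Plancherel's theorem gives

$$\chi^2(P^*,P)\lesssim\sum_{j=0}^1\int\big(|\psi_j^*-\psi_j|^2+|(\psi_j^*-\psi_j)'|^2\big)dt.\tag{15}$$

If this is $O(1/n)$, the $n$-fold products have bounded $\chi^2$ divergence. The sum of the error probabilities of any test between them is then bounded away from zero. This is the hypothesis of the two-point bound and of Assouad's lemma [17, Theorems 2.2 and 2.12].

*Lower bound in (i).* Fix the error law $Q_0$, an integer $N\ge\beta$ and a nonzero $\Omega\in C_c^\infty(0,1)$. Put

$$u_l(x)=\eta T^{-s}\Omega^{(N+1)}(Tx-l)$$

for the integers $l$ with $[l/T,(l+1)/T]\subset I$. Their number is of order $T$. For $\theta_l\in\{0,1\}$ we have $\|\sum\theta_lu_l\|_{H^j}\lesssim\eta T^{j-s}$ for integers $j\ge0$. By Hölder's inequality the $H^s$ norm is $\lesssim\eta$. Hence $f_0+\sum\theta_lu_l\in\mathcal F$ for small fixed $\eta$ and large $T$.

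Changing one $\theta_l$ changes $p_1$ by $\pm\bar Gu_l$ and $p_0$ by $\mp g\int_0^xu_l$. Let $d$ be either change, or $x$ times either change. Then $\|d\|_2^2\lesssim T^{-2s-1}$, and $N$ integrations by parts give $|\varphi_d(t)|\lesssim T^{-s-1}(\langle t\rangle/T)^N$. Using the first bound for $|t|>T$ and the second for $|t|\le T$, we get

$$\int\langle t\rangle^{-2\beta}|\varphi_d|^2\lesssim T^{-2s-2\beta-1}.$$

With $T=n^{1/(2s+2\beta+1)}$, (15) is $O(1/n)$ for neighbouring hypotheses. The $u_l$ have disjoint supports and $\|u_l\|_2^2\asymp T^{-2s-1}$. Assouad's lemma gives a risk $\gtrsim T^{-2s}$.

*Lower bound in (iii).* As in [12] and [2], we compensate a change in $f$ by a change in $Q$. Here we reverse the sign of $\varphi_E$ on a narrow frequency band.

Take a nonzero $\Omega\in C_c^\infty(I)$, and put

$$D(x)=\eta T^{-s-1}\Omega(x)\sin Tx,\qquad f_\pm=f_0\pm D'.$$

As above, $f_\pm\in\mathcal F$ for small $\eta$ and large $T$. Also $\|f_+-f_-\|^2_{L^2(0,b)}\asymp T^{-2s}$.

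Fix $0<\nu<\min(1,\beta)$. Let $\phi$ be real, smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define

$$\Lambda(t)=\exp\Big\{i\pi\Big[\phi\Big(\frac{t-T}{T^\nu}\Big)-\phi\Big(\frac{t+T}{T^\nu}\Big)\Big]\Big\}.$$

For large $T$, the function $(\Lambda-1)\varphi_0$ is smooth, Hermitian and supported where $||t|-T|\le2T^\nu$. It and its first two derivatives are $O(T^{-\beta})$. Its inverse transform is therefore real, integrates to zero, and is $O(T^{\nu-\beta}\langle x\rangle^{-2})$. This is eventually smaller than the density of $Q_0$. So $\Lambda\varphi_0$ is the characteristic function of a law $Q_1$, and $Q_1\in\mathcal Q_\beta$ because $|\Lambda|=1$.

Compare $(f_+,Q_0)$ with $(f_-,Q_1)$. Let $p_j$ correspond to $f_0$, and put $d_0=-gD$ and $d_1=\bar GD'$. Then

$$\psi_j^--\psi_j^+=\varphi_0\{(\Lambda-1)\varphi_{p_j}-(\Lambda+1)\varphi_{d_j}\}.$$

The functions $p_j$ have bounded support, and (F1) gives $|\varphi_{p_j}|+|\varphi_{p_j}'|\lesssim\langle t\rangle^{-k}$. Integration by parts gives $|\varphi_{d_j}|+|\varphi_{d_j}'|\lesssim\langle|t|-T\rangle^{-N}$ for every $N$. Moreover $|\Lambda'|\lesssim1$, and $\Lambda+1=0$ where $||t|-T|\le T^\nu$. For large $N$, (15) is thus

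$$\lesssim T^{\nu-2\beta-2k}+T^{\nu(1-2N)}\lesssim T^{\nu-2\beta-2k}.$$

Take $T=n^{1/(2\beta+2k-\nu)}$. The two-point bound gives $\mathcal R_n\gtrsim n^{-2s/(2\beta+2k-\nu)}$, and $\nu$ is arbitrarily small. $\square$

**Remark** If $Q\in\mathcal Q_\beta$ is known, Plancherel's theorem and (F2) bound the risk of (6) by a multiple of $h^{2s}+(nh^{2\beta+1})^{-1}$, for every $s>0$. Not knowing $Q$ therefore costs at most a constant factor when $s>k-1/2$, and a power of $n$ when $s<k-1/2$. In the latter case even exact knowledge of $|\varphi_E|$ does not remove the loss.

We turn to the limiting distribution, with $G$ known. Put $\sigma_n=(nh^{2\beta+1})^{-1/2}$. Let $q_1=p_1*Q$ be the subdensity of the uncensored observations.

**Theorem 3.4** *Let Assumptions 3.1(i) and 3.2 hold, and let $f\in\mathcal F$ with $s>k$. Take $\alpha=1$ and $h=n^{-a+o(1)}$, where*

$$\frac1{2s+2\beta+1}<a<\frac1{2k+2\beta+1}.\tag{16}$$

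*Then*

$$\sup_{0\le z\le b}|\hat f(z)-\hat f^\circ(z)|=o_P(\sigma_n).\tag{17}$$

*If $z\in[0,b]$ and $q_1(z)>0$, then*

$$\frac{\hat f(z)-\mathbb E\hat f^\circ(z)}{\sigma_n}\xrightarrow{d}N(0,V(z)),\qquad V(z)=\frac{q_1(z)}{2\pi|c|^2\bar G(z)^2}\int|t|^{2\beta}\varphi_K(t)^2dt.\tag{18}$$

The proof needs one more lemma. Write $A=A_f$ and $\tilde A=A_{\tilde f}$, and on $I_n$ define

$$\vartheta_n=\frac{\psi_0}{\hat\psi_0}I(|\hat\psi_0|\ge n^{-1/2})-1,\qquad\kappa_n=\varphi_E\Psi_n-1=\frac{\tilde A-A}A+\frac{\tilde A}A\vartheta_n.$$

**Lemma 3.4** *Under the assumptions of Theorem 3.4, for large $n$ and all $t\in I_n$,*

$$|A(t)|\ge c_0/2,\qquad\mathbb E|\vartheta_n(t)|^2\lesssim n^{-1}|t|^{2\beta+2k}.$$

*Moreover, $\|\kappa_n\|_{L^2(I_n)}=o_P(1)$.*

**Proof of Lemma 3.4** Since $s>k$, Lemma 3.1 gives $|A-c_0|+|\tilde A-c_0|\lesssim\langle t\rangle^{-1}$. This proves the first claim, and it shows that $|\psi_0(t)|\asymp|t|^{-\beta-k}$ on $I_n$. By (16), eventually $|\psi_0|\ge2n^{-1/2}$ there.

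We now argue as in [12]. If $|\varepsilon_0|\le|\psi_0|/2$, then $|\vartheta_n|\le2|\varepsilon_0/\psi_0|$. Otherwise $|\vartheta_n|\le2\sqrt n|\psi_0|$, and this case has probability $\lesssim n^{-2}|\psi_0|^{-4}$, because $\mathbb E|\varepsilon_0|^4\lesssim n^{-2}$. Hence $\mathbb E|\vartheta_n|^2\lesssim n^{-1}|\psi_0|^{-2}$. Finally,

$$\mathbb E\|\kappa_n\|^2_{L^2(I_n)}\lesssim\frac1{\log n}+\frac1{nh^{2\beta+2k+1}}\to0.\qquad\square$$

**Proof of Theorem 3.4** Let $v=\tilde p_1-p_1$, and let $w$ be given by (9) with $f^*=\tilde f$. By (14) and (16),

$$\sqrt{\log n}\,\|w\|_2=O_P\big(n^{-s/(2s+2\beta+1)}\sqrt{\log n}\big)=o_P(\sigma_n).\tag{19}$$

Since $\hat\psi_1/\varphi_E=\varphi_{p_1}+\varepsilon_1/\varphi_E$, subtracting (6) from (5) gives

$$\bar G(z)\{\hat f(z)-\hat f^\circ(z)\}=\frac1{2\pi}\int e^{-itz}\varphi_K(ht)(R_1+R_2+R_3+R_4)\,dt,$$

where

$$R_1=-I(|t|<\log n)\frac{\varepsilon_1}{\varphi_E},\qquad R_2=I(t\in I_n)\frac{\kappa_n\varepsilon_1}{\varphi_E},\qquad R_3=I(t\in I_n)\varphi_{p_1}\frac{\tilde A}A\vartheta_n,$$

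$$R_4=I(|t|<\log n)\varphi_v+I(|t|\ge\log n)\varphi_{p_1}\frac{\tilde A-A}A.$$

Using $\mathbb E|\varepsilon_1|^2\le1/n$, Lemma 3.4 and $p_1\in H^k$, we obtain

$$\|R_1\|_1=O_P\big(n^{-1/2}(\log n)^{\beta+1}\big),$$

$$\|R_2\|_1\le\|\kappa_n\|_{L^2(I_n)}\|\varepsilon_1/\varphi_E\|_{L^2(I_n)}=o_P(1)\,O_P(\sigma_n),$$

$$\|R_3\|_1\lesssim\|\langle t\rangle^k\varphi_{p_1}\|_{L^2(I_n)}\|\langle t\rangle^{-k}\vartheta_n\|_{L^2(I_n)}=o(1)\,O_P(\sigma_n).$$

All three are $o_P(\sigma_n)$.

For $R_4$, rewrite (9) as $\varphi_w=A\varphi_v-(\tilde A-A)\varphi_{p_1}$. This gives

$$R_4=\varphi_{v-w/c_0}+\varphi_w\Big\{\frac1{c_0}-\frac{I(|t|\ge\log n)}A\Big\}.$$

The function in braces has $L^2$ norm $O(\sqrt{\log n})$. By (19), the second term has $L^1$ norm $o_P(\sigma_n)$.

The first term contributes $K_h*(v-w/c_0)(z)$, where $K_h=h^{-1}K(\cdot/h)$. Choose $b'>b$ with $\bar G(b')>0$. By Lemma 3.2, $|v-w/c_0|\lesssim\|w\|_2$ almost everywhere on $(-\infty,b')$. Also $\|v-w/c_0\|_2\lesssim1$, and $K$ is a Schwartz function. So for every $N$ the contribution is $\lesssim\|w\|_2+h^N$, uniformly in $z\le b$. This proves (17).

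It remains to prove the normal limit for $\hat f^\circ$, for which we follow Fan [7]. The transform of $h^\beta K^E$ is $h^\beta\varphi_K(t)/\varphi_E(t/h)$. It is uniformly bounded and supported in $[-1,1]$. For $t\ne0$ it converges to a function of modulus $|t|^\beta|\varphi_K(t)|/|c|$. Hence $h^\beta K^E$ is uniformly bounded and converges in $L^2$. Since $s>1$, the functions $p_1$ and $q_1$ are bounded and continuous. Therefore

$$h^{2\beta+1}\mathbb E(U_1^\circ)^2=\bar G(z)^{-2}\int\{h^\beta K^E(y)\}^2q_1(z-hy)\,dy\to V(z).\tag{20}$$

Moreover $\mathbb EU_1^\circ=K_h*p_1(z)/\bar G(z)=O(1)$ and $|U_1^\circ|\lesssim h^{-\beta-1}$. Since $nh\to\infty$, Lindeberg's condition holds. Together with (17), this proves (18). $\square$

The centring and the variance in (18) are unknown. The following corollary removes both difficulties.

**Corollary 3.1** *Under the assumptions of Theorem 3.4, suppose also that $s>k+1/2$ and $a>1/(2s+2\beta)$. Put $S_n^2=n^{-1}\sum_lU_l^2$. If $z\in[0,b]$ and $q_1(z)>0$, then*

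$$\sqrt n\,\frac{\hat f(z)-f(z)}{S_n}\xrightarrow{d}N(0,1).$$

**Proof of Corollary 3.1** Since $\varphi_K=1$ near zero and $p_1\in H^s$, the Cauchy–Schwarz inequality gives

$$|\mathbb E\hat f^\circ(z)-f(z)|\lesssim h^{s-1/2}=o(\sigma_n).$$

By (20) and the bound on $|U_1^\circ|$, the average $h^{2\beta+1}n^{-1}\sum_l(U_l^\circ)^2$ has mean tending to $V(z)$ and variance $O(1/(nh))$. By Lemma 3.4,

$$\max_l|U_l-U_l^\circ|\lesssim\int_{|t|<\log n}\frac{dt}{|\varphi_E|}+\int_{I_n}\frac{|\kappa_n|}{|\varphi_E|}dt=o_P(h^{-\beta-1/2}).$$

Thus $h^{2\beta+1}S_n^2\to V(z)$ in probability, and Slutsky's theorem applies. $\square$

**Remark** The bandwidth can also be chosen without knowing $\beta$. Set aside $\lfloor\sqrt n\rfloor$ observations, and compute from them

$$\hat\beta=-k-\frac{\log|\hat\psi_0(\log n)|}{\log\log n}.$$

This is consistent, because $|\psi_0(t)|\asymp t^{-\beta-k}$ at infinity and the sampling error is $O_P(n^{-1/4})$. On the remaining data use $h=n^{-\hat a}$, with $\hat a=1/(2\hat\beta_++s+k+1/2)$. The limit of $\hat a$ lies in the range required by Corollary 3.1. Conditioning on the reserved observations and passing to subsequences shows that the corollary still holds.

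### 3.3 Case III: Supersmooth Distribution

**Corollary 3.2** *Under the assumptions of Theorem 3.2 and Assumption 3.1(ii),*

$$\sup_{f\in\mathcal F}\mathbb E\int_0^b(\tilde f-f)^2=O\big((\log n)^{-2s/\beta}\big).$$

**Proof of Corollary 3.2** Take $T=((\gamma/4)\log n)^{1/\beta}$ in (8). The second term is $n^{-1/2+o(1)}$. $\square$

This is the usual known-error rate [8], reached by the same estimator as in Case II. We do not claim that it is minimax for the present model and loss.

## 4 Examples

We consider, within model (1), the two pairs of lifetime and censoring laws used in the simulations of Zhu et al. [20], followed by two other censoring schemes.

**Example 1** Let $Z$ and $C$ be Weibull with shapes $5$ and $2.1$. Then $k=2.1$, and $f\in H^s_+$ for every $s<4.5$. Corollary 3.1 applies for $2.6<s<4.5$ and sufficiently large $L$, with any error satisfying Assumption 3.1(i).

**Example 2** Let $Z$ be gamma with shape $6$, and let $C$ be exponential. Then $k=1$, and the same conclusion holds for $1.5<s<5.5$. If $E$ has mean zero, identification does not even require the censoring rate to be known. Indeed $\lambda=P(\delta=0)/\mathbb EW$, and (3) then gives $Q$.

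**Example 3** Let $C$ be lognormal. Theorem 3.3(iii) applies with every $k$, so $\mathcal R_n$ is eventually larger than every negative power of $n$. With a known error law in $\mathcal Q_\beta$, the rate is polynomial. A restriction on how smoothly censoring begins therefore cannot simply be dropped.

**Example 4** Uniform censoring on $[0,\tau]$ falls under Theorem 3.1(a). Continuous loss to follow-up, with a fixed closing date reached by a positive fraction of subjects, falls under Theorem 3.1(c). The error law is identified in both cases, although our rate theorems do not cover them.

The estimators use $s$, $L$ and $k$, and $\tilde f$ is defined by an infinite-dimensional convex program. We have not studied their finite-sample behaviour. The minimax rate for $s<k-1$ and the subpolynomial factor in Theorem 3.3(ii) remain open.
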